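# A Convexity Proof of Global Convergence of the Q Method for Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Key words.** Second-order cone programming, Q method, infeasible interior point method, global convergence, convexity

**Abstract**

We give a short proof of the convergence theorem of Xia and Alizadeh for the Q method in second-order cone programming. The theorem says that either the algorithm stops, at an approximate solution or at a prescribed norm bound, or the smallest singular values of its Jacobians tend to zero. One convex combination in the space of residuals replaces all the separate step length estimates of the original proof. It also shows that the singular values are square summable, and it covers the exponential, Cayley and normalized updates together. As the original proof does tacitly, we regard a residual equal to its tolerance as acceptable. An example shows that the theorem can fail otherwise.

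## 1 Introduction

The Q method is an interior point method that keeps the primal and dual variables in a common Jordan frame and applies Newton's method to the frame and the eigenvalues. It is due to Alizadeh, Haeberly and Overton [1] for semidefinite programming. Xia and Alizadeh developed it for second-order cone programming (SOCP) in [9] and for symmetric cones in [2]. Their convergence theorem [9, Theorem A.1] states that on an infinite run the smallest singular value of the Jacobian tends to zero.

The proof in [9] follows the scheme of Kojima, Megiddo and Mizuno [4]. It passes to a subsequence and expands the Cayley transform in closed form. It then bounds the step length separately for centrality, for the gap, and for two cases each of primal and dual infeasibility. A further calculation treats the modified Q method.

In this paper these estimates are replaced by one observation. In the space of residuals, the neighborhood of the central path is a union of convex sets, all of which contain a ball around the Newton target. A short Newton step moves the residual vector along a segment toward some point of that ball, so it cannot leave the neighborhood. The resulting proof is direct, and uses only convexity, Taylor's theorem and a telescoping sum.

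Several ingredients have earlier sources. The neighborhood, and the plan of playing a lower bound on the step against a lower bound on the gap, come from [4]. Kojima, Noma and Yoshise [5] give a general convergence theory for infeasible methods for monotone complementarity problems. Constraining the image of an iterate to a convex set, and aiming at a central vector of that set, is the viewpoint of the potential reduction methods of Wang, Monteiro and Pang [8] and Monteiro and Pang [6]. Steps proportional to the square of a singular value bound appear in the damped Newton methods of Polyak and Tremba [7]. Our contribution is the reduction of the whole step length analysis of [9] to one convex combination, and the summability that follows from it.

We set up the problem in §2 and the algorithm in §3. In §4 we examine the stopping test, and in §5 we describe the modified method. The theorem and its complete proof are in §A.1, which depends only on §§2–3. The remaining convergence results of [9] are deduced in §§A.2–A.3.

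### Notation

A semicolon stacks vectors, $\mathbf 1$ is the vector of ones, and $\lambda\cdot\omega$ is the componentwise product. Inequalities between vectors are componentwise. The norm $\|\cdot\|$ is Euclidean. Numbered references to [9] are to its version of July 25, 2005.

## 2 Foundations

### 2.1 The problem and its spectral variables

Let $\mathcal Q$ be the product of the cones $\{(x_{i0};\bar x_i)\in\mathbb R\times\mathbb R^{n_i}: x_{i0}\ge\|\bar x_i\|\}$, where $i=1,\dots,r$ and $n_i\ge1$. The primal and dual problems are
$$
\min\{c^\top x: Ax=b,\ x\in\mathcal Q\},\qquad \max\{b^\top y: A^\top y+z=c,\ z\in\mathcal Q\}.
$$
The eigenvalues of the block $x_i$ are $x_{i0}\pm\|\bar x_i\|$.

Let $P$ be the block diagonal matrix whose $i$th block has the two columns $\frac12(1;1;\mathbf 0)$ and $\frac12(1;-1;\mathbf 0)$ in $\mathbb R^{n_i+1}$. Let $\mathcal G$ be the compact group of block diagonal orthogonal matrices whose blocks fix $(1;\mathbf 0)$. It contains the rotations used in [9] and their products.

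A *point* is a tuple $u=(\lambda,\omega,y,Q)$ with $\lambda,\omega\in\mathbb R^{2r}$ and $Q\in\mathcal G$. It represents the vectors $x=QP\lambda$ and $z=QP\omega$. Their eigenvalues are the entries of $\lambda$ and $\omega$, and $x^\top z=\frac12\lambda^\top\omega$.

### 2.2 The space of residuals

Define
$$
F(u)=\bigl(AQP\lambda-b;\ \ A^\top y+QP\omega-c;\ \ \lambda\cdot\omega\bigr).
$$
We write vectors in the target space of $F$ as $w=(p;d;v)$, and put
$$
g(w)=\mathbf 1^\top v,\qquad a=(\mathbf 0;\mathbf 0;\mathbf 1).
$$
The gap $\lambda^\top\omega$ is thus the *linear* function $g$ evaluated at $F(u)$. The central path equations are $F(u)=\mu a$ with $\mu>0$.

## 3 Description of the Q Method

### 3.1 The Newton direction

For $s=(s_1;\dots;s_r)$ with $s_i\in\mathbb R^{n_i-1}$, let $S$ be the skew-symmetric block diagonal matrix with blocks
$$
\begin{pmatrix}0&0&\mathbf 0^\top\\0&0&s_i^\top\\ \mathbf 0&-s_i&0\end{pmatrix}.
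$$
Let $U(s)$ be either $\exp(S)$ or the Cayley transform $(I+\frac12S)(I-\frac12S)^{-1}$. Both choices are smooth for all $s$, take values in $\mathcal G$, and equal $I+S+O(\|s\|^2)$ near zero. A direction $h=(\Delta\lambda;\Delta\omega;\Delta y;s)$ acts on a point by
$$
u\oplus h=(\lambda+\Delta\lambda,\ \omega+\Delta\omega,\ y+\Delta y,\ QU(s)).
$$
The Jacobian $J(u)$ is the derivative of $h\mapsto F(u\oplus h)$ at $h=0$:
$$
J(u)h=\begin{pmatrix}AQ(P\Delta\lambda+SP\lambda)\\ A^\top\Delta y+Q(P\Delta\omega+SP\omega)\\ \omega\cdot\Delta\lambda+\lambda\cdot\Delta\omega\end{pmatrix}.
$$
The Newton system is $J(u)h=\mu a-F(u)$. Multiplying its second block by $Q^\top$ and reordering gives system (30) of [9]. These operations preserve singular values.

### 3.2 The neighborhood

Fix tolerances $\epsilon_p,\epsilon_d,\epsilon_c>0$ and parameters $\gamma_p,\gamma_d>0$ and $0<\gamma_c<1$. Let $W$ be the set of $w=(p;d;v)$ satisfying
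$$
\begin{gathered}
v>0,\qquad v\ge\gamma_c\,\frac{g(w)}{2r}\,\mathbf 1,\\
\gamma_p\|p\|\le g(w)\quad\text{or}\quad\|p\|\le\epsilon_p,\\
\gamma_d\|d\|\le g(w)\quad\text{or}\quad\|d\|\le\epsilon_d .
\end{gathered}\tag{1}
$$
The neighborhood of [9] is
$$
\mathcal N=\{u:\lambda>0,\ \omega>0,\ F(u)\in W\}.
$$
Selecting one alternative in each of the last two lines of (1) defines a convex set, which we call a *piece*. At $w=\mu a$ with $\mu>0$, every inequality in (1) is strict. Hence:

> **(C)** $W$ is the union of four convex pieces, and the ray $\{\mu a:\mu>0\}$ lies in the interior of each of them.

### 3.3 The algorithm

Fix $0<\sigma_1<\sigma_2<1$, $0<\kappa<1-\sigma_2$ and $\Upsilon>0$. For an iterate $u^k$, write $F(u^k)=(p^k;d^k;v^k)$, $g_k=g(F(u^k))$ and $J_k=J(u^k)$. Let $\tau_k$ be the smallest singular value of $J_k$. We call $u^k$ *$\epsilon$-optimal* if
$$
\|p^k\|\le\epsilon_p,\qquad\|d^k\|\le\epsilon_d,\qquad g_k\le\epsilon_c.\tag{2}
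$$

**Algorithm 1.** Start from $u^0\in\mathcal N$. For $k=0,1,\dots$:

1. Stop if $u^k$ is $\epsilon$-optimal or $\|(\lambda^k;\omega^k)\|_1>\Upsilon$.
2. Set $t^k=\sigma_1g_k\,a/(2r)$ and solve $J_kh^k=t^k-F(u^k)$.
3. Call $\alpha$ *admissible* if
$$
u^k\oplus\alpha h^k\in\mathcal N\quad\text{and}\quad g\bigl(F(u^k\oplus\alpha h^k)\bigr)\le(1-\alpha)g_k+\alpha\sigma_2g_k .
$$
Let $\hat\alpha_k$ be the supremum of those $\bar\alpha\in[0,1]$ for which every $\alpha\in[0,\bar\alpha]$ is admissible.
4. Choose any $u^{k+1}\in\mathcal N$ with $g_{k+1}\le(1-\kappa\hat\alpha_k)g_k$.

The rule of [9] has $\kappa=1-\sigma_3$ with $\sigma_2<\sigma_3<1$. It obtains $u^{k+1}$ from separate primal, dual and frame step sizes. Step 4 includes every such choice. Halving $\kappa$ also accommodates the halved steps that [9] allows for keeping eigenvalues distinct.

If $\hat\alpha_k>0$, then $u^k\oplus\alpha h^k$ is a valid choice in Step 4 for every $\alpha$ with $\kappa\hat\alpha_k/(1-\sigma_2)\le\alpha<\hat\alpha_k$. If the system in Step 2 has no solution, the run breaks down, and our bounds apply to the iterations already completed.

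The divisor $2r$ in Step 2 and the restriction $\gamma_c<1$ are the normalizations on which the estimates of [9, §A.1] rely.

## 4 An Example on the Stopping Test

The test (2) is printed in [9] with strict inequalities. The proof there infers a positive lower bound on the gap from the failure of this test. That inference needs the form (2), because $\mathcal N$ allows $\|p\|=\epsilon_p$ with an arbitrarily small gap. We show that the theorem itself needs it too. This section is not used in the convergence proof.

Take one three-dimensional cone, $A=I$, $b=(2;1;0)$ and $c=\mathbf 0$. Let $\theta\in(0,\pi/2)$ solve $\tan\theta=2\theta$, and put $\lambda=(2+\cos\theta;\,2-\cos\theta)$. If $Q$ rotates the last two coordinates by $\phi$, then
$$
x=(2;\ \cos\theta\cos\phi;\ \cos\theta\sin\phi).
$$
At $\phi=\pm\theta$ we have $x-b=\tan\phi\;\partial x/\partial\phi$ and $\|x-b\|=\sin\theta$. The primal rows of the Newton system therefore give $\Delta\lambda=\mathbf 0$ and $\Delta\phi=-2\phi$. A full step with the exponential update fixes $\lambda$ and changes $\phi$ to $-\phi$.

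Start with $\phi=\theta$, $\lambda\cdot\omega^0=\mathbf 1$ and $y^0=-z^0$, and always take full steps. Then $\omega^k=\sigma_1^k\omega^0$. Each $d^{k+1}$ is the linearization error of $QP\omega$, so these residuals are bounded. Choose $\epsilon_p=\sin\theta$, and take $\epsilon_d$ and $\Upsilon$ large. Every step satisfies Step 4, and the strict test is never passed.

Nevertheless $\tau_k$ stays away from zero. The primal, complementarity and dual rows of $J_k$ successively determine $(\Delta\lambda,s)$, $\Delta\omega$ and $\Delta y$. The same is true of the two limits of $J_k$, along even and odd $k$, so all these matrices are nonsingular.

## 5 A Modified Q Method

The variant in [9, §5] stores a unit vector $q_i\in\mathbb R^{n_i}$ in place of each block of $Q$, and sets
$$
x_i=\tfrac12\bigl(\lambda_{i1}+\lambda_{i2};\ (\lambda_{i1}-\lambda_{i2})q_i\bigr),\qquad
z_i=\tfrac12\bigl(\omega_{i1}+\omega_{i2};\ (\omega_{i1}-\omega_{i2})q_i\bigr).
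$$
Again $F(u)=(Ax-b;\ A^\top y+z-c;\ \lambda\cdot\omega)$. A direction now has a component $\Delta q$ in place of $s$, and $\oplus$ acts on the frame by
$$
q_i\ \longmapsto\ \frac{q_i+\Delta q_i}{\sqrt{1+\|\Delta q_i\|^2}}.\tag{3}
$$
The equations $q_i^\top\Delta q_i=0$ are appended to the Newton system, which gives system (34) of [9]. For such directions, (3) is the normalization of $q_i+\Delta q_i$. For this method, $\tau_k$ denotes the smallest singular value of the enlarged system. The rest of Algorithm 1 is the same.

## 6 Conclusions

Global convergence of the Q method follows from property (C) and the smoothness of the update. No formula for the update, rank condition on $A$, or bound on $y$ is needed for the main theorem. As in [9], the result leaves open the possibility that the Jacobians degenerate, and it does not give polynomial complexity.

## A Appendix: Convergence of the Q Method and Its Variants

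### A.1 Convergence analysis

Put $\epsilon^*=\min\{\epsilon_c,\gamma_p\epsilon_p,\gamma_d\epsilon_d\}$.

**Theorem A.1** *There is a constant $\eta>0$, depending only on the problem data, the parameters and $g_0$, such that every run of Algorithm 1, with stopping test (2), satisfies*
$$
\sum_k\min\{1,\eta\tau_k^2\}\le\frac{g_0}{\kappa\epsilon^*}.\tag{4}
$$
*The sum is over the completed iterations. In particular, on an infinite run $\sum_k\tau_k^2<\infty$, and so $\tau_k\to0$.*

**Proof:** By (1), an iterate with $g_k<\epsilon^*$ is $\epsilon$-optimal. Every completed iteration therefore has
$$
\epsilon^*\le g_k\le g_0,\qquad\|(\lambda^k;\omega^k)\|_1\le\Upsilon .
$$
This gives three positive constants $R$, $\delta$ and $K$, independent of $k$.

* The set $\{w\in W:g(w)\le g_0\}$ is bounded, so $\|t^k-F(u^k)\|\le R$. Hence $\tau_k\|h^k\|\le R$.

* The targets $t^k$ lie on a fixed compact segment of the ray in (C). So, for some $\delta$, the closed ball $B_k$ of radius $\delta$ about $t^k$ lies in every piece. Take $\delta\le(\sigma_2-\sigma_1)\epsilon^*/\sqrt{2r}$. Since $g(t^k)=\sigma_1g_k$, we then also have $g\le\sigma_2g_k$ on $B_k$.

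* The second derivatives of $F(u\oplus h)$ with respect to $h$ do not involve $y$. They are continuous in $(\lambda,\omega,Q,h)$, and so bounded on the compact set where $\|(\lambda;\omega)\|_1\le\Upsilon$, $Q\in\mathcal G$ and $\|h\|\le1$. By Taylor's theorem there is $K\ge\delta$ with
$$
\|F(u^k\oplus h)-F(u^k)-J_kh\|\le K\|h\|^2\qquad\text{for }\|h\|\le1.\tag{5}
$$

Set $\eta=\delta/(KR^2)$, and let $0<\alpha\le\min\{1,\eta\tau_k^2\}$. Then $\|\alpha h^k\|^2\le\alpha\delta/K\le1$, so the error (5) at $h=\alpha h^k$ is at most $\alpha\delta$. Since $J_kh^k=t^k-F(u^k)$, this says that
$$
\boxed{\,F(u^k\oplus\alpha h^k)=(1-\alpha)F(u^k)+\alpha w\quad\text{for some }w\in B_k.\,}\tag{6}
$$
A piece containing $F(u^k)$ also contains $w$, so by convexity it contains the vector (6). By linearity, the value of $g$ at that vector is at most $(1-\alpha)g_k+\alpha\sigma_2g_k$. Because $v>0$ on $W$, no eigenvalue vanishes for any $\alpha$ in this range, and by continuity all eigenvalues stay positive.

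Thus every such $\alpha$ is admissible, and $\hat\alpha_k\ge\min\{1,\eta\tau_k^2\}$. Step 4 now gives
$$
g_k-g_{k+1}\ \ge\ \kappa\epsilon^*\min\{1,\eta\tau_k^2\}.
$$
Summing over $k$ proves (4). ∎

*Remark.* The proof uses the accuracy test only to obtain $g_k\ge\epsilon^*$. It therefore also covers every infinite run under the strict test printed in [9], except a run whose gap eventually falls below $\epsilon^*$. In that exceptional case, all late iterates are already $\epsilon$-optimal and have a residual norm exactly equal to its tolerance. The example in §4 shows that this exception can occur.

### A.2 Finite convergence

A smaller neighborhood removes the possibility of stopping at the norm bound. Assume that $A$ has full row rank, with smallest singular value at least $\rho>0$. Assume also that there is a primal-dual feasible triple $(\hat x,\hat y,\hat z)$ in which the eigenvalues of $\hat x$ are at least $\nu_p>0$ and those of $\hat z$ are at least $\nu_d>0$.

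**Algorithm 2** of [9] is Algorithm 1 with the conditions
$$
\|p\|\le\frac{\rho\nu_p}{2\sqrt2},\qquad\|d\|\le\frac{\nu_d}{2\sqrt2}\tag{7}
$$
added to the definition of $W$. In particular, the starting point must satisfy them. These conditions are convex and hold strictly on the central ray. Property (C) therefore persists, and the proof of Theorem A.1 applies unchanged.

The next lemma condenses the boundedness argument of [9, §A.2], which is credited there to ideas of Freund and Jarre [3].

**Lemma A.1** *Under these assumptions, every iterate of Algorithm 2 satisfies*
$$
\nu_d\|\lambda\|_1+\nu_p\|\omega\|_1\le\Gamma:=2g_0+4(\|\hat x\|+\nu_p)(\|\hat z\|+\nu_d).
$$

**Proof:** Put $x'=\hat x+A^\top(AA^\top)^{-1}p$ and $z'=\hat z+d$. Then $A(x-x')=\mathbf 0$ and $z-z'=A^\top(\hat y-y)$, so $(x-x')^\top(z-z')=0$.

Adding $\xi$ to a block lowers its smaller eigenvalue by at most $|\xi_0|+\|\bar\xi\|\le\sqrt2\|\xi\|$. By (7), the eigenvalues of $x'$ are therefore at least $\nu_p/2$, and those of $z'$ are at least $\nu_d/2$. The Cauchy–Schwarz inequality gives
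$$
x_i^\top z_i'\ge x_{i0}\,(z'_{i0}-\|\bar z_i'\|)\ge\tfrac14\nu_d(\lambda_{i1}+\lambda_{i2}),
$$
and likewise $z_i^\top x_i'\ge\frac14\nu_p(\omega_{i1}+\omega_{i2})$. Summing over the blocks,
$$
\tfrac14\bigl(\nu_d\|\lambda\|_1+\nu_p\|\omega\|_1\bigr)\le x^\top z'+z^\top x'=x^\top z+x'^\top z'\le\tfrac14\Gamma.\qquad\blacksquare
$$

**Corollary A.1** *Under the same assumptions, let $\Upsilon\ge\Gamma/\min\{\nu_p,\nu_d\}$, and suppose the Newton systems encountered are solvable. Then Algorithm 2 either reaches an $\epsilon$-optimal point or runs forever with $\sum_k\tau_k^2<\infty$. If $\tau_k\ge\tau>0$ throughout, it reaches such a point within $g_0/(\kappa\epsilon^*\min\{1,\eta\tau^2\})$ iterations.*

**Proof:** Lemma A.1 shows that the norm bound is never exceeded. Now apply (4). ∎

### A.3 Convergence of the modified method

**Corollary A.2** *Theorem A.1 holds for the modified Q method of §5. So does Corollary A.1, under its stated assumptions.*

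**Proof:** The map (3) is smooth and the $q_i$ range over compact spheres, so (5) holds for the same reason as before. The appended equations have zero right-hand side, so again $\tau_k\|h^k\|\le R$. The proof of Theorem A.1 uses nothing else about the frames. The proof of Lemma A.1 uses only $x$, $y$, $z$, the eigenvalues, and the identity $x^\top z=\frac12\lambda^\top\omega$, which still holds. ∎
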